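\documentclass[envcountsame]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\Loc}{\mathcal{L}}
\newcommand{\st}{\mathfrak{s}}
\newcommand{\hp}{\mathfrak{h}}
\newcommand{\tw}{\mathit{tw}}
\newcommand{\Ent}{\mathit{Ent}}
\newcommand{\sls}{\mathtt{sls}}
\newcommand{\bst}{\mathtt{bst}}
\newcommand{\nil}{\mathit{nil}}
\newcommand{\inc}{\mathtt{inc}}
\newcommand{\dec}{\mathtt{dec}}
\newcommand{\zero}{\mathtt{zero}}
\newcommand{\load}{\mathtt{load}}
\newcommand{\In}{\mathit{In}}
\newcommand{\Out}{\mathit{Out}}
\renewcommand{\vec}[1]{\mathbf{#1}}

\begin{document}

\title{A Dichotomy for Flagged Data Structures in Separation Logic With Order, Successor or Data Equality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Entailment in Separation Logic is decidable for progressing, connected and established inductive rules. It becomes undecidable when cells can be compared by an order, a successor relation or equality of data. For these theories, closed under negation, we determine which data structures are responsible. Fix a quantifier-free antecedent and give each of its cells one unconstrained Boolean field, called a flag. Entailment from this antecedent to arbitrary established consequents is decidable if its heaps, together with the graph of their keys, have bounded treewidth. Otherwise it is $\Pi^0_1$-complete. Unless the theory has a successor on data, a single algorithm handles all bounded antecedents without being given the bound. With ordered addresses, for instance, one flagged search tree together with any number of sorted lists is on the decidable side, and two flagged search trees are not.
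\end{abstract}

\section{Introduction}

Separation Logic \cite{Rey02} describes a recursive data structure by a predicate whose rules are written by the user. Many such structures carry an ordering invariant. With two fields per cell and an order on locations, sorted list segments and binary search trees can be defined by
\begin{align*}
\sls(x,y) &\Leftarrow x\mapsto(y,y),\\
\sls(x,y) &\Leftarrow \exists x'.\ x\mapsto(x',x') * x<x' * \sls(x',y),\\
\bst(x,u,v,\nil) &\Leftarrow \exists l,r.\ x\mapsto(l,r) * u<x * x<v\\
&\qquad\qquad * \bst(l,u,x,\nil) * \bst(r,x,v,\nil),
\end{align*}
together with three variants of the last rule in which $l$, $r$ or both are replaced by $\nil$ and the corresponding calls are dropped. A verification condition is then a sequent $\phi\vdash\psi$. The \emph{antecedent} $\phi$ describes the data structure at hand, and the \emph{consequent} $\psi$ is the property to be checked.

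Without theory atoms such as $x<x'$, validity is decidable for rules that are progressing, connected and established \cite{IRS13}. Extending such results to data was named as a goal in \cite{EIP21}. Echenim and Peltier \cite{EP22} showed that this fails in general: the order or the successor on $\mathbb N$, or equality of data, already gives undecidability. The procedures with data that we know of treat particular predicates or restricted rules (e.g., \cite{PWZ13,SWS24}). The general calculus of \cite{EP23} is known to terminate when the theory is empty or the rules of the antecedent terminate.

The antecedent used in \cite{EP22} is a list whose cells may be ordered in any way. That result therefore says nothing about sorted lists, which are its motivating example, or about search trees. This leads to the question studied here: \emph{for which antecedents can entailment be decided, if the consequent ranges over the whole fragment?}

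We answer it for the three theories above and their combinations. We assume that predicates come with their complements, that antecedents are quantifier-free, and that the quantified variables of consequents are allocated. Each location has a \emph{key}, which is its address or its datum. The \emph{key graph} of a model consists of the pointers, an edge from each location to its key, and edges between neighbouring keys. An antecedent $\phi$ is \emph{bounded} if its key graphs have bounded treewidth. We write $\phi^\flat$ for $\phi$ with one unconstrained Boolean field added to every cell. Our results are as follows.
\begin{itemize}
\item Entailment from the fixed antecedent $\phi^\flat$ is decidable if $\phi$ is bounded, and $\Pi^0_1$-complete otherwise (Theorem~\ref{thm:dich}).
\item Unless the theory has a successor on data, one algorithm decides all sequents with a bounded antecedent (Theorem~\ref{thm:unif}). These antecedents then form the greatest decidable class that is closed under adding a Boolean field (Corollary~\ref{cor:max}).
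\item With data equality alone, bounded means using boundedly many data values. With successor on addresses alone, it means occupying boundedly many contiguous blocks (Proposition~\ref{prop:unordered}). With ordered addresses, one search tree and any number of sorted lists are bounded, whereas two search trees are not (Examples~\ref{ex:one} and~\ref{ex:two}).
\end{itemize}

The decidable side builds on the translation into monadic second-order logic (MSO) of \cite{IRS13}. The main work is the converse. Seese \cite{See91} proved that unbounded treewidth makes MSO with edge quantifiers undecidable, and this motivates the study of treewidth boundedness, without theories, in \cite{BBIZ23}. His proof recognizes grid minors by quantifying over sets. A consequent is much weaker: it passes only boundedly many locations from call to call, and has no evident way to follow a long path in the key graph. We therefore replace grids by a different obstruction, called a \emph{channel}. We show that channels are unavoidable in ordered graphs of bounded degree and unbounded treewidth (Theorem~\ref{thm:channel}), and we simulate counters by flows through them. Conservation of flow can be checked one edge at a time.

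\section{Preliminaries}

We recall the fragment of \cite{IRS13,EP22}, and then introduce the theories and graphs that we study.

\paragraph*{Syntax.}
Fix a number $\kappa$ of fields. An \emph{atom} is a points-to atom $x\mapsto(y_1,\dots,y_\kappa)$, a predicate atom $p(x_1,\dots,x_n)$, or a theory atom. Theory atoms include $x\approx y$, $x\not\approx y$ and $\mathtt{false}$. A \emph{formula} is a finite disjunction of expressions $\exists\vec x.\,\gamma$, where $\gamma$ is a separating conjunction of atoms.

\paragraph*{Inductive Rules.}
Each formula comes with a finite set of rules
\[p(x_1,\dots,x_n)\Leftarrow\exists\vec u.\ x_1\mapsto(y_1,\dots,y_\kappa)*\gamma ,\]
whose free variables are among $x_1,\dots,x_n$. Here $\gamma$ is a separating conjunction of theory atoms and predicate atoms (\emph{progress}), and the first argument of each predicate atom is one of $y_1,\dots,y_\kappa$ (\emph{connectivity}). Using predicates with a single rule, we may assume that points-to atoms occur only in rules.

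\paragraph*{Semantics.}
Let $\Loc$ be a countably infinite set of locations. A structure $M=(\st,\hp)$ consists of a store $\st$, mapping variables to locations, and a finite partial function $\hp$ from $\Loc$ to $\Loc^\kappa$. The elements of $\mathit{dom}(\hp)$ are its \emph{cells}. As in \cite{EP22}, distinct free variables are assumed to denote distinct locations.

It is convenient to state the usual semantics in terms of trees. A \emph{derivation} of $\phi$ is a finite ordered tree whose root is labelled by a disjunct of $\phi$. Each node has one child for every predicate atom in the body of its label, and this child is labelled by a rule for that predicate. An \emph{occurrence} is a node together with a variable of its label. Occurrences are \emph{linked} if they are related by the equivalence generated by parameter passing and by the equations $x\approx y$.

A structure \emph{realizes} a derivation if locations can be assigned to the occurrences so that linked occurrences agree, free variables have their value under $\st$, all theory atoms are true, and the points-to atoms describe each cell of $\hp$ exactly once. The non-root nodes are then in bijection with the cells. A \emph{model} of $\phi$ is a structure realizing some derivation of $\phi$.

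\paragraph*{Establishment.}
All rules and formulas are assumed to be \emph{established}. This means that, in every derivation of a predicate atom or of the formula itself, each existential variable is linked to the first parameter of a non-root node. Consequently:
\begin{itemize}
\item[(E)] every occurrence is linked to a free variable or to the first parameter of a non-root node.
\end{itemize}
For a model $M$ of $\phi$, let $V(M)$ consist of the cells and the values of the free variables of $\phi$. By (E), it contains every location stored in a field.

\paragraph*{Theories.}
\begin{definition}
A \emph{key theory} is given by a map $d:\Loc\to K$ into a set of \emph{keys}, finitely many partial injections $g$ of $K$, called \emph{offsets}, and optionally a linear order on $K$. Its \emph{key atoms} are
\begin{itemize}
\item $x\sim y$, meaning $d(x)=d(y)$;
\item $g(x,y)$, meaning $g(d(x))=d(y)$, for each offset $g$;
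\item $x\le y$, meaning $d(x)\le d(y)$, if the theory is ordered;
\end{itemize}
and their complements. The complement of $y\le x$ is written $x<y$.

The theory is \emph{standard} if $K=\mathbb N$, the order (if any) is the usual one, the only offset (if any) is the successor, and either $d$ is bijective or all its fibres are infinite. We call the keys \emph{addresses} in the first case and \emph{data} in the second.
\end{definition}
There are eight standard theories. They include the order, the successor and the data equality considered in \cite{EP22}.

\paragraph*{Sequents.}
An \emph{antecedent} is a quantifier-free formula and a \emph{consequent} is any formula. A sequent $\phi\vdash\psi$ is \emph{valid} if every model of $\phi$ is a model of $\psi$. For a fixed antecedent $\phi$, the problem $\Ent(\phi)$ asks, given a consequent $\psi$ with its rules, whether $\phi\vdash\psi$ is valid.

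The \emph{flagged} antecedent $\phi^\flat$ has $\kappa+1$ fields and two new free variables $\mathtt{tt},\mathtt{ff}$, which are passed to all predicates. Each rule is replaced by two copies, which store $\mathtt{tt}$ and $\mathtt{ff}$ respectively in the new field. Its models are those of $\phi$ with an arbitrary flag in every cell.

\paragraph*{Treewidth.}
We write $\tw(G)$ for the treewidth of a graph $G$. It does not increase under taking minors, and deleting a vertex lowers it by at most one. We use two classical theorems.
\begin{itemize}
\item There is a computable function $\Gamma$ such that every graph of treewidth greater than $\Gamma(k)$ has the $k\times k$ grid as a minor \cite{RS86}. This grid has treewidth $k$ for $k\ge2$.
\item Given $W$ and an MSO sentence over unary and binary relations, one can decide whether the sentence has a finite model of treewidth at most $W$ \cite{Cou90,See91}.
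\end{itemize}
The next fact is also standard.

\begin{lemma}\label{lem:cong}
Assign to each vertex $v$ of $H$ a nonempty connected set $X_v$ of vertices of $G$. Suppose that the sets of adjacent vertices intersect or are joined by an edge, and that each vertex of $G$ lies in at most $c$ sets. Then $\tw(H)+1\le c\,(\tw(G)+1)$.
\end{lemma}
\begin{proof}
In a tree decomposition of $G$, replace each bag $B$ by $\{v\mid X_v\cap B\ne\emptyset\}$. \qed
\end{proof}

\begin{definition}
The \emph{key graph} $G(M)$ of a model $M$ has the disjoint union of $V(M)$ and $d(V(M))$ as its vertex set. Its edges join
\begin{itemize}
\item each cell to the locations in its fields, and each location to its key;
\item keys $k$ and $g(k)$, for each offset $g$;
\item keys that are consecutive in $d(V(M))$, if the theory is ordered.
\end{itemize}
An antecedent is \emph{bounded} if the key graphs of its models have bounded treewidth.
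\end{definition}
Taking an additional free variable into account raises $\tw(G(M))$ by at most two, since deleting its location and its key leaves a subgraph of the former graph. For the same reason, $\phi^\flat$ is bounded whenever $\phi$ is.

\section{An Undecidability Result for Unbounded Antecedents}

The following theorem is the core of the paper. It needs no computability assumption on the theory.

\begin{theorem}\label{thm:undec}
In every key theory, if the antecedent $\phi$ is not bounded, then $\Ent(\phi^\flat)$ is $\Pi^0_1$-hard.
\end{theorem}

As in \cite{EP22}, and in the earlier proof that universality of register automata is undecidable \cite{NSV04}, the consequent will say that the model fails to encode a computation. The difficulty is that we do not choose the antecedent. We first find a place for a computation in arbitrary ordered graphs of bounded degree and large treewidth. We then show that a consequent can inspect such a graph inside each model.

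\subsection{Finding Channels}

An \emph{ordered graph} is a finite graph with a linear order on its vertices, in which consecutive vertices are adjacent. Intervals of this order are taken to be nonempty, and they are connected. Two disjoint sets of vertices \emph{touch} if an edge joins them.

\begin{definition}
An \emph{$(m,n)$-channel} in an ordered graph consists of disjoint sets $Y_1,\dots,Y_n$, called \emph{zones}, and $n$ vertex-disjoint paths from $Y_1$ to $Y_n$, such that:
\begin{enumerate}
\item each zone is partitioned into intervals, and the graph of the touching relation on these intervals is connected, with diameter at most $m$;
\item each edge of each path lies inside a zone or joins two consecutive zones.
\end{enumerate}
\end{definition}
The paths may be arbitrarily long and may be permuted arbitrarily inside a zone. What matters is that $m$ can be chosen independently of $n$.

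\begin{theorem}\label{thm:channel}
Let $\mathcal G$ be a class of ordered graphs of degree at most $D$ and of unbounded treewidth. There is an $m$ such that, for every $n\ge2$, some graph in $\mathcal G$ has an $(m,n)$-channel.
\end{theorem}

The proof adds parallel rows one at a time, as in Diestel's proof of Halin's grid theorem \cite{Die04}. The resulting arrays resemble the monotone griddings used in \cite{JOP21} to bound the treewidth of permutations from below. Here the process may get stuck, and the main point is that this case yields a channel too.

\begin{proof}
A set $Z$ of vertices is \emph{well-linked} if any two disjoint $k$-element subsets of $Z$ are joined by $k$ disjoint paths. The first row of a square grid is well-linked by Menger's theorem: deleting fewer than $k$ vertices leaves intact a row, and a column through each of the two subsets. Picking one vertex in each corresponding branch set of a grid minor, we see that $\mathcal G$ has arbitrarily large well-linked sets.

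An \emph{$(m,N)$-array} is a family of disjoint intervals $B_{a,i}$, for $1\le a\le m$ and $1\le i\le N$, in some graph of $\mathcal G$, such that:
\begin{itemize}
\item for each $a$, the intervals $B_{a,1},\dots,B_{a,N}$ follow each other without gaps, in increasing or decreasing order; their union is \emph{row} $a$;
\item for each $a>1$ there is $p(a)<a$ such that $B_{a,i}$ touches $B_{p(a),i}$ for all $i$;
\item some well-linked set $Z$ meets every $B_{1,i}$.
\end{itemize}
The map $p$ defines a tree on the rows. Given $0\le t_0<\dots<t_q\le N$, merging the intervals $B_{a,i}$ with $t_{j-1}<i\le t_j$, for each $a$ and $j$, gives an $(m,q)$-array. We call this \emph{coarsening}. Since well-linked sets are unbounded, $(1,N)$-arrays exist for all $N$.

\medskip\noindent\textbf{Case 1: $(m,N)$-arrays exist for all $m$ and $N$.}
We construct a $(2,n)$-channel for every $n$. Take $N=n^2$, and $m$ so large that the tree of rows has a path with $n$ vertices or a vertex with $n$ neighbours.

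If $a_1,\dots,a_n$ is a path, let $Y_j$ be row $a_j$. The $i$-th path of the channel runs through $B_{a_1,i},\dots,B_{a_n,i}$.

If $a$ has neighbours $a_1,\dots,a_n$, let $Y_j$ consist of row $a_j$ and the intervals $B_{a,o+j}$ for $o\in\{0,n,\dots,(n-1)n\}$. Each of these intervals touches row $a_j$, so the diameter is at most $2$. For each $o$, take a path through
\[B_{a_1,o+1},\ B_{a,o+1},\ B_{a_2,o+1},\ B_{a_2,o+2},\ B_{a,o+2},\ B_{a_3,o+2},\ \dots,\ B_{a_n,o+n-1}.\]
These $n$ paths are disjoint and visit the zones in order.

\medskip\noindent\textbf{Case 2: otherwise.}
There are $m$ and $q$ such that $(m,N)$-arrays exist for all $N$, but no $(m+1,q)$-array exists. We construct an $(m,n)$-channel for every $n$. Put
\[R=2n+2+m(m+1)Dq^2 .\]
Take an $(m,N)$-array with $N$ large enough for the application of Ramsey's theorem below. By coarsening a longer array, we may assume that every $B_{1,i}$ contains $2n$ vertices of $Z$. Let $L(t,t']$ be the union of all $B_{a,i}$ with $t<i\le t'$. It consists of $m$ intervals, so its complement consists of at most $m+1$ intervals.

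Colour a quadruple $t<u<u'<t'$ in $\{0,\dots,N\}$ \emph{red} if some edge joins $L(u,u']$ to the complement of $L(t,t']$, and \emph{blue} otherwise. Ramsey's theorem gives $t_0<\dots<t_R$ whose quadruples all have the same colour. Let $Y_j=L(t_{j-1},t_j]$.

Suppose that the colour is red. For $2\le j\le R-1$, the quadruple $t_0<t_{j-1}<t_j<t_R$ gives an edge $x_jy_j$ with $x_j\in Y_j$ and $y_j\notin L(t_0,t_R]$. The $x_j$ are distinct, so each vertex occurs as $y_j$ at most $D$ times. By the choice of $R$, there are $q^2$ indices for which the $x_j$ lie in one row $a$, and the $y_j$ are distinct and lie in one interval $U$ of the complement of $L(t_0,t_R]$. By the Erd\H{o}s--Szekeres theorem, there are indices $j_1<\dots<j_q$ among them such that $y_{j_1},\dots,y_{j_q}$ is monotone.

Cut $U$ into $q$ intervals containing $y_{j_1},\dots,y_{j_q}$ respectively. Coarsen the array along $t_0<t_{j_1}<\dots<t_{j_q}$, and add these intervals as row $m+1$, with $p(m+1)=a$. The edges $x_{j_l}y_{j_l}$ show that the result is an $(m+1,q)$-array, a contradiction.

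Hence the colour is blue. For $2\le j\le R-1$, the quadruple $t_{j-2}<t_{j-1}<t_j<t_{j+1}$ shows that all neighbours of $Y_j$ lie in $Y_{j-1}\cup Y_j\cup Y_{j+1}$. Since $Z$ is well-linked, there are $2n$ disjoint paths from $Y_n$ to $Y_1$. Stop each of them at its first vertex in $Y_1\cup Y_{2n-1}$, and keep only the part starting at its last visit to $Y_n$. Each resulting path crosses either $Y_n,\dots,Y_1$ or $Y_n,\dots,Y_{2n-1}$, stays within these sets, and never skips one. At least $n$ paths go the same way. Each $Y_j$ consists of $m$ intervals that touch along the tree of rows, so we have an $(m,n)$-channel. \qed
\end{proof}

\subsection{Simulating Counters}

Fix a counter machine whose halting problem, for an input $w$ in counter $1$, is $\Sigma^0_1$-complete \cite{Min67}. We turn it into a finite automaton $\mathcal A$ whose transitions are labelled $\inc_c$, $\dec_c$ or $\zero_c$, where $c$ is a counter. A \emph{run} is a path from the initial state to the final state in which each $\zero_c$ is preceded by equally many $\inc_c$ and $\dec_c$. The automaton has an auxiliary counter $0$ and is built as follows.
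\begin{itemize}
\item The only transition entering the initial state is a loop $\load$, labelled $\inc_1$. A transition $\zero_0$ leads from there to the start of the machine.
\item Increments and zero branches are kept. A decrement of a nonzero counter $c$ becomes
$\dec_c\,(\dec_c\,\inc_0)^*\,\zero_c\,(\dec_0\,\inc_c)^*\,\zero_0$.
\item After the machine halts, $\mathcal A$ performs $\dec_c^*\,\zero_c$ for every $c$ and reaches its final state, which has no outgoing transition.
\end{itemize}
Suppose the sequence in the second item is entered with $c\ge0$ and with counter $0$ empty. It can pass its tests only if $c\ge1$, and it then lowers $c$ by one without producing a negative value. By induction, the counters are nonnegative throughout every run, and they end at zero. Thus the machine halts on $w$ iff some run begins with exactly $w$ occurrences of $\load$.

A \emph{$D$-graph} is an ordered graph with maps $\pi_1,\dots,\pi_D$ on its vertices, such that the neighbours of $v$ are exactly the vertices $\pi_i(v)\neq v$. Let $\pi_0$ be the identity, and call the indices $0,\dots,D$ \emph{ports}. We label each vertex by:
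\begin{itemize}
\item a transition of $\mathcal A$ or a blank, a \emph{start} bit, and a \emph{crossing} port;
\item for $i=1,2$, two bits $\mathit{first}_i$, $\mathit{exit}_i$ and a port;
\item for each counter $c$, two bits defining sets $\Out_c,\In_c$ of vertices, and two ports defining maps $\nu_c,\nu'_c$ on vertices.
\end{itemize}
There are at most $c_0(D+1)^{c_0}$ labels, where $c_0$ is an absolute constant.

For $i=1,2$, define a map $h_i$ by three successive moves. Go to the nearest vertex at or before the current one that has the bit $\mathit{first}_i$. Then go to the nearest vertex at or after the current one that has the bit $\mathit{exit}_i$. Finally, follow the port stored there for $i$. A move whose target does not exist does nothing. Let $\pi$ follow the crossing port. For a given $m$, put
\[\rho=h_1^{m+1},\qquad \sigma=\rho\circ\pi\circ h_2^{m+1}.\]
In a channel, $\rho$ will send each zone to a representative, and $\sigma$ will send each representative to the next one.

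A \emph{control} vertex is one that carries a transition. It is \emph{active} if this transition does not enter the final state. Let $C(m,w)$ be the conjunction of the following conditions, the last four being required for every counter $c$.
\begin{itemize}
\item[(C0)] Some vertex has the start bit.
\item[(C1)] If $x$ has the start bit, then $\sigma^j(x)$ carries $\load$ for $0\le j<w$, and $\sigma^w(x)$ carries the other transition leaving the initial state.
\item[(C2)] If $x$ is a control vertex, then $\rho(x)=x$. If $x$ is active, then $\sigma(x)$ is a control vertex without the start bit, whose transition begins where that of $x$ ends.
\item[(C3)] The map $\sigma$ is injective on active vertices.
\item[(C4)] The maps $\nu_c$ and $\nu'_c$ restrict to mutually inverse bijections $\Out_c\to\In_c$ and $\In_c\to\Out_c$.
\item[(C5)] If $x\in\Out_c$, then either $\rho(x)=\rho(\nu_c(x))$, or one of these two vertices is active and $\sigma$ maps it to the other.
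\item[(C6)] The set $\Out_c\setminus\In_c$ consists exactly of the vertices carrying a transition labelled $\inc_c$. Likewise $\In_c\setminus\Out_c$ for $\dec_c$.
\item[(C7)] If $x\in\Out_c\cup\In_c$, then $\rho(x)$ does not carry a transition labelled $\zero_c$.
\end{itemize}

\begin{lemma}\label{lem:count}
If some labelled $D$-graph satisfies $C(m,w)$, then the machine halts on $w$. Conversely, if it halts on $w$, then there is $n\ge2$ such that every $D$-graph with an $(m,n)$-channel has a labelling satisfying $C(m,w)$.
\end{lemma}
\begin{proof}
Assume $C(m,w)$. Let $v_1$ have the start bit, and put $v_{i+1}=\sigma(v_i)$ as long as $v_i$ is active. By (C1)--(C3), these are distinct control vertices, so the sequence ends at some $v_n$. Their transitions form a path from the initial to the final state, beginning with exactly $w$ occurrences of $\load$.

Let $Y_i=\rho^{-1}(v_i)$. By (C2), $v_i$ is the only control vertex in $Y_i$. The only active vertex that $\sigma$ maps to $v_i$ is $v_{i-1}$, and there is none for $i=1$. Hence, by (C5), if $x\in\Out_c$ and one of $x,\nu_c(x)$ lies in $Y_i$, then the other lies in some $Y_{i'}$ with $|i-i'|\le1$.

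Suppose that $v_j$ carries $\zero_c$, and let $U=Y_1\cup\dots\cup Y_{j-1}$. By (C7), $Y_j$ is disjoint from $\Out_c\cup\In_c$. So $\nu_c$ restricts to a bijection from $\Out_c\cap U$ to $\In_c\cap U$. By (C6), equally many of $v_1,\dots,v_{j-1}$ carry $\inc_c$ and $\dec_c$. The path is therefore a run.

Conversely, take a run beginning with exactly $w$ occurrences of $\load$. Let $n$ be its length, and take an $(m,n)$-channel. Match the increments of each counter bijectively with later decrements of that counter. Give each matched pair of steps $i<j$ its own path of the channel. Keep the part of this path that ends at its first visit to $Y_j$ and starts at its last earlier visit to $Y_i$. This part lies in $Y_i\cup\dots\cup Y_j$. Call its ends $v_i$ and $v_j$. If the pair concerns counter $c$, put all its vertices but the last in $\Out_c$ and all but the first in $\In_c$, and let $\nu_c,\nu_c'$ move forwards and backwards along it. For every remaining step $i$, choose any $v_i\in Y_i$. Label $v_i$ by the $i$-th transition, and give the start bit to $v_1$ only.

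For any choice of vertices $z_i\in Y_i$, the labels for $h_1$ can be set so that $h_1^{m+1}$ maps each $Y_i$ to $z_i$. Indeed, partition the graph into the intervals of the zones and singletons for the other vertices. Mark the least vertex of each part by $\mathit{first}_1$, and mark one exit in each part. In the interval containing $z_i$, the exit is $z_i$, with port $0$. In any other interval of $Y_i$, the exit and its port give an edge to an interval of $Y_i$ that is closer to the one containing $z_i$. Outside the zones the port is $0$. The same construction applies to $h_2$.

We use $z_i=v_i$ for $h_1$. For $h_2$ and $i<n$, we let $z_i$ be the end in $Y_i$ of an edge to $Y_{i+1}$, and store this edge as its crossing port. Then $\rho(Y_i)=\{v_i\}$ and $\sigma(v_i)=v_{i+1}$, which gives (C0)--(C6). If a kept path for counter $c$ met the zone of a step $\zero_c$, that step would lie between two matched steps, and the counter would be positive there. This proves (C7). \qed
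\end{proof}

\subsection{Expressing Tests by Consequents}

Fix an antecedent $\phi$, and let $\vec z$ be the free variables of $\phi^\flat$. The \emph{heap structure} of a model $M$ of $\phi^\flat$ has universe $V(M)$, a binary relation for each field, and a constant for each variable in $\vec z$. It does not mention keys. A \emph{heap formula} is an MSO formula over this structure with no free set variables.

A \emph{test} is built by $\wedge$, $\vee$ and first-order $\exists$ from formulas $\forall y.\,\theta$, where $\theta$ is a Boolean combination of heap formulas and key atoms. These quantifiers and the free variables of a test range over cells. The variable $y$ need not occur in $\theta$. A similar combination of MSO and data is used in \cite{MPQ11}.

\begin{lemma}\label{lem:test}
From a closed test one can compute a consequent that is equivalent to it on the models of $\phi^\flat$.
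\end{lemma}
\begin{proof}
Every test is equivalent to a disjunction of tests $\exists\vec x\,\forall y.\,\theta$, so it suffices to treat one of these. A \emph{type} chooses, for each equation or key atom over $y,\vec x,\vec z$, either this atom or its complement. An \emph{annotated derivation} is a derivation of $\phi^\flat$ with a type at each non-root node. We say that $M$ and values $\vec a$ for $\vec x$ \emph{realize} it if $M$ realizes the derivation so that every type is true, with $y$ denoting the cell of its node.

The heap structure of $M$ is then MSO-interpretable in the annotated derivation, by formulas that do not depend on $M$ or $\vec a$. Its cells are the non-root nodes. A variable $z\in\vec z$ denotes the node whose type contains $y\approx z$, if there is one, and an additional element otherwise. The content of a field is found by following links, using (E); linking is definable because it is a reachability relation on occurrences. The value of $x_j$ is a cell iff some type contains $y\approx x_j$, and this identifies that cell. Finally, the key atoms of $\theta$ can be read from the type of the node $y$.

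We can therefore compute an MSO sentence that holds in a realized annotated derivation iff $\vec a$ consists of cells and $M$ satisfies $\forall y.\,\theta(\vec a,y)$. We let this sentence require explicitly that each equation $y\approx x_j$ occurs in some type. Convert it into a bottom-up tree automaton \cite{TW68}.

For each predicate $p$ and state $q$, introduce a predicate $p_q$ with the additional parameters $\vec x,\vec z$. Consider a transition that reaches $q$ from states $q_1,\dots,q_k$ at a node labelled by a rule for $p$ and a type. It yields a copy of this rule for $p_q$, in which the $i$-th call is indexed by $q_i$ and receives $\vec x,\vec z$. The atoms of the type are added to the body, with the first parameter in place of $y$. Each accepting transition at the root similarly yields an indexed copy of a disjunct of $\phi^\flat$, which we prefix by $\exists\vec x$. Let $\psi$ be the disjunction of these copies.

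The derivations of $\psi$ correspond to the accepted annotated derivations. The new rules only add parameters and theory atoms, so they are progressing, connected and established. The variables $\vec x$ are established by the equations $y\approx x_j$. A model of $\psi$ satisfies the test by the choice of the sentence. Conversely, if a model of $\phi^\flat$ satisfies the test with witnesses $\vec a$, annotate a derivation that it realizes with the true types. The result is accepted, so the model satisfies $\psi$. \qed
\end{proof}

\subsection{Extracting an Ordered Graph}

Let $M$ be a model of $\phi$, and let $A$ be its set of cells. The constructions below use only the $\kappa$ original fields and the free variables of $\phi$. They are thus unaffected when flags are added.

Since $\phi$ is quantifier-free and its rules are connected, every cell is reached by a simple path of pointers from the value of a free variable. Such a path is coded by the index of the variable followed by the indices of the fields taken, and the code determines its end. Order the cells by comparing their lexicographically least codes, and call this order $\prec$. It is definable by a heap formula. Indeed, a simple path is represented by its ends and by the sets of cells that it leaves through each field. MSO can express that one path is a prefix of another, and can otherwise find the first point where they differ.

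An \emph{attribute} is one of the $\kappa$ fields or the key map $d$. Each attribute partitions $A$ into \emph{classes} of cells with the same value. The \emph{leader} of a class is its $\prec$-least cell. Let $e_1,\dots,e_r$ list the following partial injections of $A$ and their inverses:
\begin{enumerate}
\item the successor for $\prec$;
\item for each attribute, the successor for $\prec$ within its classes;
\item for each field, the map from the leader of a class to the content of this field, when that content is a cell;
\item for each offset $g$, the map from the leader with key $k$ to the leader with key $g(k)$;
\item if the theory is ordered, the map from the leader with key $k$ to the leader with the next larger key in $d(A)$.
\end{enumerate}
The number $r$ does not depend on $M$. Let $H(M)$ be the graph on $A$ that joins each $x$ to the cells $e_i(x)\ne x$.

\begin{lemma}\label{lem:skel}
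The relations $e_i(x)=x'$ and $x\notin\mathit{dom}(e_i)$ are definable by tests. If $\phi$ is not bounded, then the graphs $H(M)$ have unbounded treewidth.
\end{lemma}
\begin{proof}
The maps that do not involve keys are definable by heap formulas. Being the leader of a key class is the test $\forall y.\neg(y\prec x\wedge y\sim x)$, and its negation is a test too. The remaining maps are defined as follows. In the last two lines one also requires, on the left, that $x,x'$ are leaders, and one also allows, on the right, that $x$ is not a leader.
\[
\begin{array}{l@{\qquad}l@{\qquad}l}
 & e(x)=x' & x\notin\mathit{dom}(e)\\[2pt]
2. & x\prec x'\wedge x\sim x'\wedge\forall y.\neg(x\prec y\prec x'\wedge y\sim x) & \forall y.\neg(x\prec y\wedge y\sim x)\\
4. & g(x,x') & \forall y.\neg g(x,y)\\
5. & x<x'\wedge\forall y.\neg(x<y<x') & \forall y.\neg(x<y)
\end{array}
\]
The inverses are treated symmetrically.

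For the second claim, delete from $G(M)$ the locations outside $A$ and the keys outside $d(A)$. This removes at most two vertices per free variable. To a remaining key, assign its class. To a cell $\ell$, assign the set consisting of $\ell$ and all cells that store $\ell$ in some field. These sets are connected in $H(M)$ by items 2 and 3, and each cell lies in at most $\kappa+2$ of them. The sets of two adjacent keys are joined by an edge from item 4 or 5. The sets of any other two adjacent vertices intersect. Lemma~\ref{lem:cong} now bounds $\tw(G(M))$ in terms of $\tw(H(M))$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:undec}]
Choose $s$ such that $2^s\ge c_0(rs+1)^{c_0}$, and put $D=rs$. Cut $(A,\prec)$ into successive intervals of $s$ cells, called \emph{clusters}, ignoring a final remainder of fewer than $s$ cells. For $i\le r$ and $j\le s$, define a port that sends a cluster to the cluster containing the image of its $j$-th cell under $e_i$. If there is no such cluster, the port does nothing. The list $e_1,\dots,e_r$ is closed under inverses and contains the successor for $\prec$, so we obtain a $D$-graph $Q(M)$.

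By Lemma~\ref{lem:cong}, $\tw(H(M))\le s\,(\tw(Q(M))+2)$. By Lemma~\ref{lem:skel}, the graphs $Q(M)$ therefore have unbounded treewidth. Let $m$ be given for them by Theorem~\ref{thm:channel}. The set of labels does not depend on $m$, and by the choice of $s$ there is a surjection from $\{0,1\}^s$ onto it. Through this surjection, the flags of a model of $\phi^\flat$ define a labelling of $Q(M)$, and every labelling arises in this way.

Represent each cluster by its first cell. Since MSO can count modulo $s$ along $\prec$, heap formulas define the clusters, their order and their labels. By Lemma~\ref{lem:skel}, the graph of each port map is definable by a test. Using $\exists$, $\wedge$ and $\vee$, so are the graphs of $h_1,h_2,\pi,\nu_c,\nu'_c$ and of all their compositions.

The negation of (C0) is a test. The negation of each of (C1)--(C7) asserts that one or two vertices exist whose images under such compositions satisfy a Boolean combination of equalities and label conditions. All the maps are total, so these images can be quantified existentially, and we again obtain a test. By Lemma~\ref{lem:test}, we can thus compute from $w$ a consequent $\psi_w$ that holds in a model of $\phi^\flat$ iff its labelled graph violates $C(m,w)$. Here $m$ is a constant that depends only on $\phi$ and the theory.

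By Lemma~\ref{lem:count} and the choice of $m$, the sequent $\phi^\flat\vdash\psi_w$ is valid iff the machine does not halt on $w$. \qed
\end{proof}

\section{Deciding Entailments With Bounded Antecedents}

In this section the theory is standard. We regard key graphs as relational structures: edges are directed and labelled by their origin, and unary relations mark the keys and the values of the free variables. We start with the constructions of \cite{IRS13}, extended to keys. Given a model $M$ that realizes a derivation, its \emph{atom graph} has vertex set $V(M)$ and joins any two locations occurring in a common points-to or theory atom.

\begin{lemma}\label{lem:mso}
From a formula one can compute a bound $b$ on the treewidth of its atom graphs, and an MSO sentence whose finite models are, up to isomorphism, the key graphs of its models. Key graphs may be taken relative to any given finite set of variables containing the free ones.
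\end{lemma}
\begin{proof}
Attach to each node of the derivation a bag containing the values of its variables and of all free variables. Let $\ell$ be a location that is not the value of a free variable. By (E), all occurrences with value $\ell$ are linked to the first parameter of the unique node allocating $\ell$. So the bags containing $\ell$ are connected, and we have a tree decomposition of computable width.

The sentence first states that the structure is a key graph. The fields must be partial functions on locations with a common domain. The free variables must denote distinct locations, including all locations outside this domain. Each location has one key, and each key has at least one location, or exactly one in the case of addresses. In an ordered theory, the edges between consecutive keys form a directed path through all keys, and the successor edges are among them. In an unordered theory, the successor edges form disjoint directed paths. Every such structure is a key graph: number the keys along the paths, leaving a gap wherever there is no successor edge. All key atoms are MSO-definable in it.

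The sentence then selects a disjunct, quantifies its existential variables, and labels each cell by a rule. By connectivity, the child for a predicate atom of this rule must be the cell stored in a specified field. The labelling thus determines a candidate derivation whose non-root nodes are the cells. The sentence states that every predicate atom has a child with a rule for the right predicate, that every cell is the child for exactly one predicate atom, and that every cell is reachable from the root. Linking is definable, and by (E) it dictates the value of every occurrence. Finally, the sentence states that these values are consistent and make all points-to and theory atoms true. \qed
\end{proof}

\begin{theorem}\label{thm:dich}
Let $\phi$ be an antecedent in a standard theory. If $\phi$ is bounded, then $\Ent(\phi)$ and $\Ent(\phi^\flat)$ are decidable. Otherwise $\Ent(\phi^\flat)$ is $\Pi^0_1$-complete.
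\end{theorem}
\begin{proof}
By Lemma~\ref{lem:mso}, the key graphs of the countermodels of a sequent are the finite models of a computable MSO sentence. So validity is in $\Pi^0_1$, and Theorem~\ref{thm:undec} gives the second claim.

Suppose that $W$ bounds the treewidth of the key graphs of $\phi$. If $\psi$ has $k$ additional free variables, then the key graphs of the countermodels of $\phi\vdash\psi$ have treewidth at most $W+2k$, so their existence is decidable. The same applies to $\phi^\flat$, which is also bounded. \qed
\end{proof}

This procedure needs $W$, which cannot be read from the rules as $b$ can, since two cells with neighbouring keys may be far apart in the derivation. We compute $W$ by revealing keys one location at a time. Searching just above a treewidth threshold in this way is familiar from the computation of excluded minors \cite{AGK08}.

\begin{theorem}\label{thm:unif}
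Consider a standard theory in which the keys are addresses or there is no successor. There is an algorithm that, given an antecedent, halts iff it is bounded, and then returns a bound on the treewidth of its key graphs. Hence a single algorithm decides all sequents with a bounded antecedent.
\end{theorem}
\begin{proof}
For a model $M$ of $\phi$ and $X\subseteq V(M)$, define the \emph{partial key graph} $G(M,X)$ like $G(M)$, except that its keys are $d(X)$ and only the locations in $X$ are joined to their keys.

\medskip\noindent\textbf{Step 1.}
The graph $G(M,\emptyset)$ is a subgraph of an atom graph, so it has treewidth at most $b$. Adding a location $\ell$ to $X$ raises the treewidth by at most one, since deleting $d(\ell)$ from the new graph leaves a subgraph of the old one. Moreover, $G(M,X)$ is a minor of $G(M)$: remove the edges from locations outside $X$ to their keys, and then delete the unused keys or, in an ordered theory, contract them along the order.

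\medskip\noindent\textbf{Step 2.}
We show that the partial key graphs of $\phi$ are defined by a computable MSO sentence. We proceed as in Lemma~\ref{lem:mso}, with keys only on $X$, but we do not evaluate the key atoms of the derivation. Instead, let $\Lambda$ consist of these atoms and of all key atoms that the given structure makes true on $X$. It is a definable set of constraints on the vertices representing locations. It remains to express that $\Lambda$ can be satisfied by pairwise distinct elements of $\Loc$.

Suppose that there is no successor. Draw an arc from $x$ to $y$ for each atom $x\le y$ or $x<y$ in $\Lambda$, and arcs in both directions for $x\sim y$. No strongly connected component may contain both arguments of an atom $x<y$ or $x\not\sim y$. In the case of addresses, all components must also be singletons. These conditions are sufficient: give distinct keys to the components, in topological order.

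Suppose that the keys are addresses and there is a successor. Atoms $\sim$ and $\not\sim$ are then checked as equations and disequations. The positive successor atoms must partition the locations into directed paths, and no negated successor atom may concern an edge of these paths. Each path occupies an interval of $\mathbb N$. So order atoms within a path must agree with its direction, and order atoms between distinct paths must induce an acyclic relation on the paths. These conditions are again sufficient: lay out the paths in topological order, with gaps between them.

In both cases the conditions are expressible in MSO.

\medskip\noindent\textbf{Step 3.}
For $k=2,3,\dots$, put $W=\max(b,\Gamma(k))$ and decide whether some partial key graph of treewidth at most $W+1$ has a $k\times k$ grid minor. This is possible by Step 2, since having a fixed minor is an MSO property. If there is none, return $W$.

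Suppose that some $G(M)$ has treewidth greater than $W$. By Step 1, some $G(M,X)$ has treewidth exactly $W+1$, and therefore has a $k\times k$ grid minor. So any returned bound is correct. If $\phi$ is bounded, then by Step 1 its partial key graphs exclude all large grids as minors, so the algorithm halts. \qed
\end{proof}

Theorems~\ref{thm:undec} and~\ref{thm:unif} immediately give:

\begin{corollary}\label{cor:max}
In the theories of Theorem~\ref{thm:unif}, the bounded antecedents form the greatest class of antecedents that is closed under $\phi\mapsto\phi^\flat$ and for which validity is decidable with arbitrary consequents.
\end{corollary}

A successor on data must be excluded here. With it, the halting run of a deterministic counter machine can be described by an antecedent $\phi$. Each step allocates a cell whose key is the new value of the counter it acts on. The current cells of the counters are passed as parameters, and zero tests compare their keys with that of a free variable. All models of $\phi$ have the same number of cells, so $\phi$ is bounded. Yet $\phi\vdash\mathtt{false}$ is valid iff the machine does not halt.

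\section{Identifying Bounded Antecedents}

For the two unordered theories of \cite{EP22}, boundedness has a simple description.

\begin{proposition}\label{prop:unordered}
Consider a standard theory without order.
\begin{enumerate}
\item With data and no successor, an antecedent is bounded iff the sets $d(V(M))$, for its models $M$, have bounded size.
\item With addresses and successor, an antecedent is bounded iff these sets consist of boundedly many intervals of $\mathbb N$.
\end{enumerate}
\end{proposition}
\begin{proof}
Take a model realizing a derivation. The positive key atoms connect $V(M)$ into components, which we call \emph{groups}. A group has a single key in case 1 and occupies an interval in case 2. We may rename the locations of each group so as to translate its keys. The result is still a model if locations remain distinct and no negated key atom between two groups is violated. In particular, we can move all groups far apart. So in both cases, the stated condition holds iff the number of groups is bounded.

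Suppose that this number is bounded. Delete from $G(M)$ the greatest key of each group. In case 1, a subgraph of the atom graph remains. In case 2, every remaining successor edge comes from an atom. Lemma~\ref{lem:cong} then applies to the atom graph with $c=2$, assigning $\{\ell\}$ to both $\ell$ and $d(\ell)$. So the antecedent is bounded.

Suppose now that the number of groups is unbounded, and fix $k$. Contracting the groups in the atom graph gives a graph of treewidth at most $b$, which is $(b+1)$-colourable. We can thus find arbitrarily many groups, consisting of cells only, with no atom between any two of them. Split them into two halves. Pick a cell with greatest key in each group of the first half, and a cell with least key in each group of the second.

The derivation gives a spanning forest of the cells, made of pointers, with bounded degree and boundedly many components. Repeatedly cut off a minimal rooted subtree containing at least $k$ picked cells of the first half. Each cut removes boundedly many picked cells, so with enough groups we obtain $k$ disjoint such subtrees. Do the same, separately, for the second half.

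For each of the $k^2$ pairs of subtrees from different halves, reserve one picked cell in each. Translate their two groups so that these cells get equal keys in case 1, or successive keys in case 2, and keep everything else far apart. We obtain a model. Add to each subtree the keys of its reserved cells. These sets satisfy the hypothesis of Lemma~\ref{lem:cong} for the graph $K_{k,k}$, with $c=2$. As $\tw(K_{k,k})=k$, the antecedent is not bounded. \qed
\end{proof}

With an order, much richer structures are bounded. The next two examples use ordered addresses and the predicates of the introduction.

\begin{example}\label{ex:one}
Every separating conjunction of $k$ atoms $\sls$ and at most one atom $\bst$ is bounded. To see this, take the path of all keys of a model, and add a chord for each edge of the search tree. A tree cell whose key lies strictly between those of a cell and its child belongs to the inner subtree of that child. So the chords do not cross, and the graph is outerplanar, of treewidth at most $2$.

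Assign to each key the set containing only itself, and to each tree cell the set containing only its key. Assign to each list cell the keys from its own up to that of the next cell of its segment, or just its own if it is the last. Each key lies in at most $2k+2$ sets. After deleting the values of the free variables from the key graph, Lemma~\ref{lem:cong} bounds the treewidth of what remains by $3(2k+2)$. Entailment from these antecedents is therefore decidable for all consequents, however the lists and the tree interleave.
\end{example}

\begin{example}\label{ex:two}
The antecedent $\phi=\bst(x,u,v,\nil)*\bst(y,u,v,\nil)$ is not bounded. If $a_1<\dots<a_N<b_N<\dots<b_1$, then the path $a_1,b_1,a_2,b_2,\dots,a_N,b_N$ is a search tree. Let $N=k^2$. Up to a shift into $\mathbb N$, take one such tree with edges $\{-2j,\,2j\}$ and another with edges $\{-2j+1,\,2(j+k)+1\}$, for $1\le j\le N$.

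Contract each cell with its key, and merge the keys $2j$ and $2j+1$ into a vertex $j$. The vertices $1,\dots,N$ form a path, and $j$ is joined to $j+k$ through $-j$. This gives a $k\times k$ grid minor. Hence $\Ent(\phi^\flat)$ is undecidable.
\end{example}

\section{Discussion}

For flagged antecedents in the standard theories, the treewidth method of \cite{IRS13} is exact once it is applied to key graphs. Where it fails, no algorithm can handle all consequents. Any further decidable fragment must therefore restrict the consequents or forbid unconstrained fields. Proposition~\ref{prop:unordered} also sharpens the observation in \cite{EP22} that data equality is harmless only over a finite domain: every flagged antecedent that admits unboundedly many data values has an undecidable entailment problem.

Three questions are left open. First, the flag is used in an essential way to store labels, and we do not know whether $\Ent(\phi)$ itself is undecidable for every unbounded $\phi$. Second, in the ordered theories of Theorem~\ref{thm:unif} we have shown only that boundedness is semi-decidable. It is natural to ask whether it is decidable, as the corresponding problem is for the logic of \cite{BBIZ23}. Third, our procedure goes through MSO and we claim no elementary complexity bound. A direct procedure for the antecedents of Example~\ref{ex:one} would be of practical interest.

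\end{document}
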